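# LEARNING THE CLOCK GUARDS OF A KNOWN AUTOMATON

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider timed automata whose states, transitions and clock resets are supplied by an expert, and whose guards are unknown Boolean combinations of clock constraints with integer constants. The learner sees labelled timed words and may return any efficient classifier. We classify every fixed automaton. If it avoids three patterns, learning is possible under any distribution, in time polynomial in the size of the examples and the largest constant. If it contains one of them, learning is at least as hard as learning DNF formulas, and is unconditionally intractable with statistical queries. A second classification covers guards that make the automaton deterministic. Both criteria are decidable, and for event-recording automata they are decidable in polynomial time.

## 1 Introduction

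The behavior of a real-world system is often recorded as a log of events with time stamps. A particular type of behavior can be detected in such a log by a *timed automaton* (TA) [1]. This is a finite automaton with clocks, whose transitions carry *guards* on the clock values. Building such a detector takes two kinds of knowledge. The order of the events is usually known to a domain expert: a driver who follows too closely first brakes and then accelerates. The precise timing is usually unknown, and has to be inferred from labelled data.

Verwer, de Weerdt and Witteveen [20] isolated the second task. They showed that it is NP-hard to add guards to a given non-deterministic automaton so that the resulting *event-recording automaton* agrees with a sample. They then asked where this hardness comes from, and which restricted automata or forms of learning avoid it. Their result concerns learners that must return guards for the given automaton. For detection, however, any classifier that labels new logs correctly will do. NP-hardness does not exclude such a classifier, and we will see that one can sometimes be found efficiently.

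In this paper we answer their question for this form of learning. We call a TA without its guards a *skeleton*. It may be non-deterministic, and may have any number of clocks with arbitrary resets. We identify three patterns in skeletons, and prove that they are the only sources of hardness:

- If a fixed skeleton has none of the patterns, then a classifier can be learned in polynomial time, under any distribution and even with random label noise.
- If it has one of them, then learning is at least as hard as learning DNF formulas, whatever classifiers are allowed. For learners that use statistical queries, this gives an unconditional superpolynomial lower bound.

We also give the corresponding classification when the unknown guards make the automaton deterministic. Throughout, guards are Boolean combinations of clock constraints with integer constants up to $M$, and every transition may have an unknown guard. Polynomial means polynomial in $M$ and in the size of the examples, with a degree that depends on the skeleton.

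The main step is a structure theorem for reachability in layered graphs of bounded width. Either the graph contains one of two kinds of ladder structure, or reachability is computed by a decision list with short terms.

We begin with the definitions, and then discuss learning models and earlier work. Section 4 states the classification. Sections 5 and 6 prove its two halves. We end with some open problems.

## 2 Timed Automata

A *timed word* over an alphabet $\Sigma$ is a sequence $(\sigma_1,\tau_1)\dots(\sigma_m,\tau_m)$ of symbols and rational time points, with $0=\tau_0\le\tau_1\le\dots\le\tau_m$. A *skeleton* is a tuple $\mathcal A=\langle Q,C,\Sigma,T,q_0,F\rangle$ of states, clocks, symbols, transitions, a start state and final states, with $C\neq\emptyset$. A transition $\langle q,q',\sigma,R\rangle$ leads from $q$ to $q'$, reads $\sigma$, and resets the clocks in $R$. We assume that every state lies on a path from $q_0$ to $F$, since other states can be removed. The skeleton is *event-recording* [2] if it has one clock for each symbol, and every transition resets exactly the clock of its symbol.

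A *guard with bound $M$* is a Boolean combination of constraints $c\le n$, $n\le c$ and $c\le c'$, where $c,c'\in C$ and $n\in\{0,\dots,M\}$. A *completion* of $\mathcal A$ assigns such a guard to every transition. The result is a TA in the usual sense. Its clocks start at zero at time zero, a transition can fire only if its guard holds, and a timed word is accepted if some run ends in $F$. (In [20] a clock is undefined until its first reset; we use the convention of [1].) A completion is *deterministic* if the guards of transitions with the same source and symbol exclude each other.

All runs on an untimed word $w=\sigma_1\dots\sigma_m$ can be collected in one layered graph. Its nodes in layer $i$ are triples $(i,q,\rho)$, where $\rho(c)\in\{0,\dots,i\}$ is the step at which clock $c$ was last reset. The *source* is $(0,q_0,\mathbf 0)$. Every transition $\langle q,q',\sigma_i,R\rangle$ gives an edge from $(i-1,q,\rho)$ to $(i,q',\rho')$, where $\rho'$ equals $i$ on $R$ and equals $\rho$ elsewhere. We keep only the nodes that lie on a path from the source to a node of layer $m$ with a final state. The result is the *network* $G(w)$. It has no parallel edges, and for fixed $\mathcal A$ its size is polynomial in $m$.

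Given time points and a completion, the edge above is *open* if the guard of its transition holds for the clock values $\tau_i-\tau_{\rho(c)}$. The timed word is accepted exactly when an open path leads from the source to the last layer. The learner can construct the network, but does not know which edges are open.

As an example, let $a$ stand for constant speed, $b$ for a slowdown and $c$ for a speedup, as in [20]. Consider two event-recording skeletons, each with loops for all symbols on its start state and on its final state. The first reads $bca$ between these two states. It detects a slowdown that is directly followed by a speedup and a return to constant speed. The second reads $ba^*c$, using one middle state with a loop. It detects a slowdown, a period of constant speed, and a speedup. Although they look alike, they lie on different sides of our classification.

## 3 Inference of Automata

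Finding a smallest deterministic finite automaton that agrees with a sample is NP-hard [10]. Under cryptographic assumptions, finite automata cannot be learned from random examples with any form of classifier [13]. Positive results therefore tend to assume a helpful source of data. One such source is a teacher who answers queries, as in Angluin's algorithm [4] and its timed versions [11, 22]. Queries have also been used to repair the guards of a given TA [3]. Another is a sample that contains well-chosen words, which suffices for deterministic one-clock TAs [21] and for event-recording automata [15]. We assume neither. Our only extra information is the skeleton.

We use the PAC model [18]. The skeleton $\mathcal A$ is fixed, and the learner is given $M$ and $\varepsilon,\delta>0$. It receives timed words drawn from an unknown distribution and labelled by an unknown completion with bound $M$. With probability $1-\delta$ it must return a classifier with error at most $\varepsilon$. Both the learner and the classifier must run in time polynomial in $M$, the maximum size of an example, $1/\varepsilon$ and $1/\delta$.

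We also use two stronger requirements. An *on-line* learner predicts each label before seeing it. If it runs in polynomial time and makes polynomially many mistakes, it yields a PAC learner [14]. A *statistical query* learner sees no examples, but may ask for the probability of a property of labelled examples, up to a chosen tolerance. If it runs in polynomial time with inverse polynomial tolerance, it yields a PAC learner that tolerates independent label flips at any fixed rate below $1/2$ [12].

Our hardness results start from DNF formulas with $n$ variables and $n$ terms. These cannot be learned with polynomially many statistical queries of inverse polynomial tolerance [6]. They are not PAC learnable in polynomial time if local pseudorandom generators of every polynomial stretch exist, in the sense of [8, Assumption 2.1 and Theorem 3.1]. Hardness is also known under an assumption on refuting random $k$-SAT [7], and under a subexponential LWE assumption [19].

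Several earlier ideas are close to ours. Pitt and Valiant [16] showed that a class can be NP-hard to fit and yet learnable with other classifiers. Auer, Long and Srinivasan [5] reduced DNF to learning a box that is hit by some member of a collection of points, which resembles detecting a pattern somewhere in a log. Gavaldà, Tesson and Thérien [9] related the learnability of programs over a fixed monoid to its algebraic structure. There the program is hidden and its input is visible, while here the roles are reversed. Our patterns are in the style of the ambiguity criteria of Weber and Seidl [23]. We know of no earlier classification of skeletons by learnability.

## 4 Inference of Clock Guards

Let $\alpha$ and $\beta$ be node-disjoint paths in a layered graph. A *rung* from $\alpha$ to $\beta$ is a path that begins on $\alpha$, ends on $\beta$, and has no other node on either. An *$n$-ladder from $u$ to $v$* consists of disjoint paths $\alpha$, beginning in $u$, and $\beta$, ending in $v$, together with $n$ rungs from $\alpha$ to $\beta$. Each rung must begin in a later layer than the one in which the previous rung ends.

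```
u o--o--o--o--o--o--o--o            α
      \        \        \
       o        o        o          rungs
        \        \        \
         o--o--o--o--o--o--o--o v   β
```

**Figure 1:** *A schematic 3-ladder from $u$ to $v$.*

We always let $\alpha$ end where the last rung begins, and let $\beta$ begin where the first rung ends. A ladder from $u$ to $v$ can then be *extended* to one from $u'$ to $v'$, whenever $u'$ reaches $u$ and $v$ reaches $v'$. An $n$-ladder is *long* if every rung has at least $n$ edges. An *$n$-chain* consists of nodes $u_0,\dots,u_n$ with an $n$-ladder from each $u_{i-1}$ to $u_i$.

Let $K=|Q|^3+2$ if $\mathcal A$ is event-recording, and $K=|Q|^3\,8^{|C|}+2$ otherwise. The three patterns are as follows.

- $\mathcal A$ has a *long ladder* if one of its networks contains a long $K$-ladder.
- $\mathcal A$ has a *recurrent ladder* if one of its networks contains a $K$-ladder between two nodes with the same state.
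- $\mathcal A$ has a *fan* if there are states $p,q$, a clock $c$, and three paths in $\mathcal A$ that read the same non-empty word: a path $\pi$ from $p$ to $p$, a path $\gamma$ from $p$ to $q$ that resets $c$, and a path $\lambda$ from $q$ to $q$ that does not reset $c$. The fan is *recurrent* if $p$ can be reached from $q$.

We call $\mathcal A$ *tame* if it has none of the three patterns. Our main result says that *nothing else can make guards hard to learn.*

**Theorem 4.1** *Let $\mathcal A$ be a fixed skeleton.*

*(a) If $\mathcal A$ is tame, its completions can be learned in polynomial time, both on-line with polynomially many mistakes and with statistical queries. Hence they are PAC learnable, also with random label noise.*

*(b) If $\mathcal A$ is not tame, its completions cannot be learned with polynomially many statistical queries of inverse polynomial tolerance. Moreover, a polynomial-time PAC learner for them yields one for DNF formulas.*

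Often the target is known to be deterministic. This removes some sources of hardness, but not all of them.

**Theorem 4.2** *Let $\mathcal A$ be a fixed skeleton. If it has no recurrent ladder and no recurrent fan, then the conclusion of Theorem 4.1(a) holds for its deterministic completions. Otherwise, the conclusion of Theorem 4.1(b) holds for its deterministic completions.*

An expert can find out which case applies before collecting any data.

**Proposition 4.3** *The criteria of Theorems 4.1 and 4.2 can be decided in time polynomial in $|\mathcal A|$ and $2^{|C|}$. For event-recording skeletons they can be decided in time polynomial in $|\mathcal A|$.*

Some examples show where the boundary lies. An event-recording skeleton has no fan, and its networks have at most one node per state in each layer. If its strongly connected components are single states, it therefore has no recurrent ladder either.

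- The first detector of Section 2 is tame. Only two of its states lie on cycles, so three disjoint paths can coexist for at most $3|Q|$ layers. This excludes a long ladder.
- The second detector has a long ladder on the word $(ba^Kca)^K$. Its completions are hard to learn, but its deterministic completions are easy.
- The event-recording skeleton with one symbol, two states and all four transitions has a recurrent ladder. Even its deterministic completions are hard to learn.
- Take one symbol and two states with loops, joined by one transition. If only that transition resets the clock, there is a fan. If all three transitions reset it, the skeleton is tame.

The boundary differs from that of NP-hardness. Take the event-recording skeleton over $\{a\}$ in which $q_0$ has transitions to three final states, each with a loop. Its networks branch only at the source, so it is tame. Yet fitting guards to it is NP-hard, by the colouring argument of [16]. Given a graph on positive integers, make $(a,0)(a,x)$ a positive example for each vertex $x$, and $(a,0)(a,x)(a,x+y)$ a negative example for each edge $\{x,y\}$. Consistent guards on the three loops exist exactly when the graph is 3-colourable.

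## 5 Tractable Inference

We regard every edge as a Boolean variable that is true when the edge is open. The function $\mathrm{reach}(u,v)$ is true when there is an open path from $u$ to $v$. A *$k$-list* [17] is a sequence of pairs of a term and a value. Each term is a conjunction of at most $k$ literals, and the last term is empty. The list computes the value of its first true term. In our use, the list is known and the assignment is unknown.

**Lemma 5.1** *Suppose that, for some constant $k$, one can construct from $w$ in polynomial time a $k$-list that computes whether $G(w)$ has an open path from the source to the last layer. Then the conclusion of Theorem 4.1(a) holds. If the list is correct only when no node has two open outgoing edges, the conclusion holds for deterministic completions.*

**Proof** Let $d=|C|$. Two vectors of clock values have the same *type* if they satisfy the same atomic constraints with bound $M$. There are at most $(2M+2)^d d^d$ types. A completion is described by one hidden bit for each transition and type. Given a timed word, we know which hidden bit belongs to each edge, so we can rewrite the list in terms of hidden bits. The number $B$ of possible terms is polynomial in $M$.

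The learner keeps a set of *refuted* terms, initially empty. It predicts the value of the first entry whose term is not refuted. After a mistake it refutes that term. By induction, all refuted terms are false for the target. Indeed, if the chosen term were true, it would be the first true term, and the prediction would be correct. Every mistake refutes a new term, so there are at most $B$ mistakes.

A statistical query learner asks, for each term, the probability that the current classifier chooses this term and errs. It uses tolerance $\varepsilon/4B$. If some answer is at least $\varepsilon/2B$, the term is false and is refuted. Otherwise the error is below $\varepsilon$, and the learner stops. This takes at most $B+1$ rounds. □

Lists can be composed. Suppose we evaluate a $k$-list and then, depending on its value, a $k'$-list. Replace each entry of the first list by the entries of the corresponding second list, conjoining the terms. Since every second list ends with the empty term, this gives a $(k+k')$-list for the final value. Thus a constant number of successive list evaluations can be merged into one list, with only polynomial growth in length. A DNF or CNF formula with at most $k$ literals per term or clause is itself a $k$-list.

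We first show that without fans the networks are narrow.

**Lemma 5.2** *Let $\Gamma\subseteq Q$, and suppose that no fan has all three paths within $\Gamma$. Then there is a constant $W$ such that, from any node $u$ of any network, the paths with all states in $\Gamma$ reach at most $W$ nodes in each layer.*

**Proof** Suppose they can reach arbitrarily many nodes in one layer $t$. Then for some clock $c$ there are arbitrarily many steps $i_1<i_2<\dots$ with the following property. For each $j$, some path from $u$ to layer $t$, within $\Gamma$, resets $c$ for the last time at step $i_j$.

Colour each pair $j<j'$ by three relations on $\Gamma$. They record which states are connected, by a path within $\Gamma$ reading the symbols between layers $i_j$ and $i_{j'}$, with no further condition, with a reset of $c$, and without a reset of $c$. By Ramsey's theorem there are $2|Q|+3$ indices whose pairs all have the same colour.

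Take the path that belongs to the middle index. It visits some state $p$ at two of the earlier chosen layers, and some state $q$ at two of the later ones. It therefore leads from $p$ to $p$, from $p$ to $q$ with a reset of $c$, and from $q$ to $q$ without one. All these pieces have the same colour, so all three connections can be made on a single word. This is a fan within $\Gamma$. □

Next, a narrow graph without ladders has only small minimal cuts.

**Lemma 5.3** *For all $W$ and $n$ there is a $k$ with the following property. Suppose a layered graph has at most $W$ nodes per layer and no $n$-ladder from $u$ to $v$. Then $\mathrm{reach}(u,v)$ is a CNF with clauses of size at most $k$, which can be constructed in polynomial time.*

**Proof** It suffices to bound the size of every inclusion-minimal edge set $Z$ that separates $u$ from $v$. We can then enumerate all separating sets up to that size, and take one clause for each.

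Let $X$ be the set of nodes reachable from $u$ without using $Z$. Let $Y$ be the set of nodes that reach $v$ without using $Z$. These sets are disjoint. At most $W^2$ edges leave any layer, so a large $Z$ contains many edges $e_j$ that leave different layers $t_0<t_1<\dots$. By minimality, $e_j$ lies on a path $P_j$ from $u$ to $v$ that uses no other edge of $Z$. This path is in $X$ up to layer $t_j$, and in $Y$ afterwards.

Number the nodes within each layer. Colour $j<j'$ by the number of the node of $P_{j'}$ in layer $t_j$, together with that of $P_j$ in layer $t_{j'}$. If $Z$ is large enough, Ramsey's theorem gives $3n$ indices of one colour. Rename them $0,\dots,3n-1$. In layer $t_j$, all paths with a larger index now share one node, and so do all paths with a smaller index.

Let $\alpha$ be the part of $P_{3n-1}$ in $X$, and $\beta$ the part of $P_0$ in $Y$. For $j=1,4,\dots,3n-2$, the path $P_j$ is on $\alpha$ in layer $t_{j-1}$ and on $\beta$ in layer $t_{j+1}$. Between these layers it contains a rung. These rungs form an $n$-ladder, which is a contradiction. □

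We now come to the structure theorem.

**Proposition 5.4** *For all $W$ and $n$ there is a $k$ with the following property. Suppose a layered graph has at most $W$ nodes per layer, no long $n$-ladder and no $n$-chain. Then every function $\mathrm{reach}(u,v)$ has a $k$-list, which can be constructed in polynomial time.*

**Proof** In this proof, *bounded* means bounded in terms of $W$ and $n$. A function is *easy* if it has a list with terms of bounded size that can be constructed in polynomial time. An interval $[s,t]$ of layers is easy if $\mathrm{reach}(u,v)$ is easy for all $u$ in layer $s$ and $v$ in layer $t$. Intervals with $t\le s+1$ are easy. If $[s,t]$ and $[t,t']$ are easy then so is $[s,t']$, because we can try all nodes of layer $t$.

Let $\kappa(I)$ be the largest number of node-disjoint paths *across* an interval $I$, that is, from its first layer to its last. It is at most $W$, and it does not decrease when $I$ shrinks. We show by downward induction on $r=\kappa(I)$ that $I$ is easy. Fix $r$ disjoint paths across $I$, and call them *tracks*. A *switch* from track $h$ to a different track $i$ is a path from the one to the other that has no further node on any track. For a subinterval $J$, an *$h$-path* is a path across $J$ that begins and ends on track $h$.

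*Step 1: removing defects.* A *defect* of $J$ is one of the following.

- (D1) Within $J$, a switch from $h$ to $i$ and a switch from $i$ to $j$. Here $h=j$ is allowed.
- (D2) An $n$-ladder from the first to the last node of track $h$ in $J$.
- (D3) A rung with at least $n$ edges from an $h$-path to a $j$-path that is disjoint from it.

We claim that $n(n+2)$ pairwise disjoint intervals cannot all have the same kind of defect with the same indices.

For (D2), the ladders can be joined along track $h$ into an $n$-chain. For (D3), we join the $h$-paths along track $h$ and the $j$-paths along track $j$, and obtain a long $n$-ladder.

For (D1), divide the intervals into $n$ groups of $n+2$ consecutive ones. Suppose first that $h\ne j$. In each group, switch from $h$ to $i$ in the first interval, follow track $i$, and switch to $j$ in the last interval. This gives a rung from track $h$ to track $j$ with at least $n$ edges, so we obtain a long $n$-ladder. If $h=j$, then in each group $n$ switches from $h$ to $i$ form an $n$-ladder, and a switch in the last interval leads back to track $h$. This gives an $n$-chain. The claim follows.

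Now divide $I$ greedily, from left to right, into maximal intervals without defects. A single layer has no defect. Every piece except the last acquires a defect when the next layer is added, and every second one of these enlarged pieces is disjoint from the others chosen. By the claim, the number of pieces is bounded. Defects can be found in polynomial time, by following at most three paths layer by layer with counters up to $n$. It therefore suffices to show that an interval $J$ without defects is easy.

*Step 2: reachability between tracks.* Let $y_0$ lie on track $h$ in layer $s_0$, and $y_1$ on track $j$ in layer $s_1$, both within $J$. We show that $\mathrm{reach}(y_0,y_1)$ is easy. Since (D2) is absent and ladders can be extended, Lemma 5.3 gives:

($*$) Reachability between two nodes of the same track in $J$ is a CNF with clauses of bounded size.

So let $h\ne j$, and assume that the graph has a path from $y_0$ to $y_1$, since otherwise the function is constant. Because (D1) is absent, every such path contains exactly one switch, which leads from $h$ to $j$. For the same reason no switch in $J$ leaves track $j$. Hence:

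($**$) No path leads from a node of a $j$-path to a node of an $h$-path.

In particular, $h$-paths and $j$-paths are disjoint. Because (D3) is absent, every rung from an $h$-path to a $j$-path has fewer than $n$ edges. This includes the switches from $h$ to $j$.

Let $a$ be the largest layer such that some $h$-path through $y_0$ is open from layer $s_0$ to layer $a$. The condition $a\ge t$ is obtained from reachability between $y_0$ and the end of track $h$ in $J$, by declaring all edges after layer $t$ open. By ($*$) it is a CNF with bounded clauses. Listing the negated clauses for increasing $t$ gives a list that computes $a$. Symmetrically, we compute the smallest layer $z$ such that some $j$-path through $y_1$ is open from layer $z$ to layer $s_1$. Put
$$L=[\max(s_0,z),\ \min(a,s_1)].$$
A *connector* is a path with $2n$ edges, within $L$, that meets every $h$-path and every $j$-path. We claim that $\mathrm{reach}(y_0,y_1)$ holds exactly when one of the following holds.

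1. Some connector is open.
2. There is an open switch from a node $y$ of track $h$ to a node $y'$ of track $j$, with $\mathrm{reach}(y_0,y)$ and $\mathrm{reach}(y',y_1)$, such that the layer of $y$ is within distance $n$ of $s_0$, $s_1$, $a$ or $z$.

Condition 2 is clearly sufficient. For condition 1, take the $h$-path and the $j$-path from the definitions of $a$ and $z$. An open connector meets both, and by ($**$) it meets the $h$-path first. Together they contain an open path from $y_0$ to $y_1$.

Conversely, let $P$ be an open path from $y_0$ to $y_1$. Let its switch lead from $y$ in layer $t$ to $y'$ in layer $t'$, so that $t<t'<t+n$. Then $s_0\le t<s_1$, $t\le a$ and $z\le t'$. If condition 2 fails, it follows that $[t-n,t+n]\subseteq L$. We show that the part of $P$ in these layers is a connector.

Extend $P$ along tracks $h$ and $j$ to a path across $J$. Any $h$-path $\alpha$ begins in the same node as this extension. By ($**$), the last node of the extension on $\alpha$ comes before $y'$, which is its first node on track $j$. The piece between these two nodes is a rung from $\alpha$ to track $j$, so it has fewer than $n$ edges. Hence $P$ meets $\alpha$ between layers $t-n$ and $t+n$. Likewise, for any $j$-path $\beta$, the piece from $y$ to the first node on $\beta$ is a rung from track $h$ to $\beta$. Hence $P$ meets $\beta$ between layers $t$ and $t+n$. This proves the claim.

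Once $a$ and $z$ are known, condition 1 is a DNF with terms of size $2n$. Whether a path is a connector can be tested by deleting its nodes and searching for an $h$-path or a $j$-path. Condition 2 involves a bounded number of short switches, each tested with two formulas from ($*$). By composition, $\mathrm{reach}(y_0,y_1)$ is easy.

*Step 3: reaching the tracks.* Write $J=[s,t]$. If $\kappa(J)>r$, the induction hypothesis applies. Otherwise, let $s'$ be smallest with $\kappa([s,s'])=r$, and let $t'$ be largest with $\kappa([t',t])=r$. Every proper prefix of $[s,s']$ is easy by induction. Adding one layer shows that $[s,s']$ is easy too. The same holds for $[t',t]$ and its suffixes. If $s'\ge t'$, we are done.

If $s'<t'$, Menger's theorem gives a set $S$ of $r$ nodes in $[s,s']$ that meets every path across $[s,s']$. The $r$ tracks are disjoint, so all nodes of $S$ lie on tracks. Choose $S'$ for $[t',t]$ in the same way. For $u$ in layer $s$ and $v$ in layer $t$,
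$$\mathrm{reach}(u,v)=\bigvee_{y\in S,\ y'\in S'}\mathrm{reach}(u,y)\wedge\mathrm{reach}(y,y')\wedge\mathrm{reach}(y',v).$$
This is a bounded combination of easy functions. The tracks and the sets $S,S'$ can be found by maximum flow computations. Since the induction has at most $W+1$ levels, all bounds depend only on $W$ and $n$. □

**Proof of Theorem 4.1(a)** Lemma 5.2, with $\Gamma=Q$, bounds the number of nodes per layer in all networks. No network contains a long $K$-ladder. No network contains a $K$-chain either: two of its $K+1$ nodes $u_i$ would have the same state, which gives a recurrent ladder. Proposition 5.4 thus provides a list for reachability from the source to each node of the last layer. We compose these lists and apply Lemma 5.1. □

**Proof of the first half of Theorem 4.2** Now no node has two open outgoing edges, so the open edges determine a single path from the source. We trace it through the strongly connected components of $\mathcal A$.

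Suppose it is known to visit a node $u$ whose state lies in the component $\Gamma$. Let $G_u$ consist of the nodes that are reachable from $u$ and have their state in $\Gamma$. A fan within $\Gamma$ would be recurrent, so by Lemma 5.2 the graph $G_u$ has at most $W$ nodes per layer. There is no $K$-ladder from $u$ to a node $v$ of $G_u$. Otherwise we could continue from $v$, on a suitable word, back to the state of $u$ and then to $F$, and obtain a recurrent ladder. By Lemma 5.3, each $\mathrm{reach}(u,v)$ is a CNF with clauses of constant size $k$.

The path is still in $G_u$ at layer $t$ exactly when one of at most $W$ such formulas holds. This is a CNF with clauses of size at most $Wk$. Listing the negated clauses for increasing $t$ gives a list that computes the last such layer. At most $W$ further lists identify the node in that layer.

If this is the last layer of the network, the word is accepted. Otherwise we inspect the at most $|T|$ outgoing edges of the node. Either none is open and the word is rejected, or we know a node of the path in a new component. After at most $|Q|$ rounds we know the label. Composition and Lemma 5.1 complete the proof. □

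## 6 Intractable Inference

We first show that one occurrence of a ladder pattern can be enlarged at polynomial cost.

**Lemma 6.1** *If $\mathcal A$ has a long ladder, then for every $n$ one can construct in polynomial time a word of length $O(n^2)$ whose network contains a long $n$-ladder. If $\mathcal A$ has a recurrent ladder, the same holds for an $n$-chain.*

**Proof** A ladder has at most three nodes in a layer: one on $\alpha$, one on $\beta$, and one inside a rung. The *profile* of the layer records which of these are present and what their states are. For each pair of them, it also records the set of clocks whose last resets agree. Two nodes of a layer coincide exactly when their states are equal and all clocks agree. Moreover, a profile and the transitions taken determine the next profile. So the part of a ladder between two layers with equal profiles can be repeated, and the result is again a ladder, with the same states at its ends.

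For a given set of nodes present there are at most $K-2$ profiles. (In an event-recording skeleton all clocks always agree.) In a $K$-ladder, two of the layers in which rungs $1,\dots,K-1$ end therefore have the same profile. The part between them contains a rung that is neither the first nor the last.

If the ladder is long, this rung has at least $K-1$ inner nodes, and two of their layers have the same profile. We use this to lengthen the rung to at least $n$ edges. We then repeat the whole part $n$ times, and keep only the copies of this rung.

If the ladder is recurrent, repeating the part gives an $n$-ladder of length $O(n)$ between two nodes with the same state. Whether two paths from a common node meet depends only on the transitions they take from that node on. So this ladder can be repeated $n$ times in succession.

In both cases we add a fixed prefix from $q_0$ and a fixed suffix to $F$. □

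**Proof of Proposition 4.3** To find a ladder, we search the graph of profiles. During the search we store the initial state of the ladder, the number of completed rungs, and the length of the current rung, with both counters capped at $K$. Every ladder found in this way lies in a network, because every state lies on a path from $q_0$ to $F$. The graph has size polynomial in $|\mathcal A|$ and $K$. Fans are found by reachability in the product of three copies of $\mathcal A$, once for each choice of $p$, $q$ and $c$. □

Next we show that guards can control every edge of a network separately. The time points are taken from a Sidon set, that is, a set in which all positive differences are distinct.

**Lemma 6.2** *Let $w$ have length $m$. There is a polynomial-time map from $b\in\{0,1\}^m$ to timings of $w$ with the following property. For any functions $\varphi_e:\{0,1\}\to\{0,1\}$, one for each edge of $G(w)$, there is a completion of polynomial size, with bound $(2m+2)^3$, in which an edge $e$ of step $i$ is open exactly when $\varphi_e(b_i)=1$. If for every node and every bit at most one outgoing edge has value $1$, the completion is deterministic.*

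**Proof** Let $N=2m+2$, and let $f(x)=Nx^2+x$ for $0\le x<N$. For $x>x'$, dividing $f(x)-f(x')$ by $N$ gives remainder $x-x'$ and quotient $x^2-x'^2$. So this difference determines both $x$ and $x'$. Put $b_0=0$ and $\tau_i=f(2i+b_i)$.

For each edge $e$ leaving a node $(i-1,q,\rho)$, and each bit $y$ with $\varphi_e(y)=1$, form the constraint
$$\bigwedge_{c\in C}\ \bigvee_{y'\in\{0,1\}}\ c=f(2i+y)-f(2\rho(c)+y').$$
The guard of a transition is the disjunction of the constraints of all its edges. Clock values that satisfy such a constraint determine $i$, $y$ and $\rho$. Together with the source state of the transition, they thus determine the node and the bit. Both statements follow. □

**Proof of Theorem 4.1(b) and of the second half of Theorem 4.2** We embed formulas with $n$ variables and $n$ terms or clauses. In each case we choose a word and $n^2$ *marked* edges $e_{jl}$ in different steps. Edge $e_{jl}$ stands for variable $l$ in term or clause $j$. An assignment to the variables is turned into a timed word by Lemma 6.2. The bit in the step of $e_{jl}$ is the value of variable $l$, and all other bits are $0$. This map does not depend on the formula. Edges not mentioned below are always closed.

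*Long ladders.* Take the long $n$-ladder of Lemma 6.1, and mark $n$ edges on each rung. Open all unmarked edges of the ladder, a path from the source to its beginning, and a path from its end to the last layer. The word is then accepted exactly when all marked edges of some rung are open. Given a DNF formula, let $e_{jl}$ be open when the value of variable $l$ does not falsify term $j$. The completion then computes the formula.

*Fans.* For $j=1,\dots,n$, consider the run that goes from $q_0$ to $p$, follows $\pi^{j-1}\gamma\lambda^{n-j+n^2}$, and goes on to $F$. With a common prefix and suffix, all these runs read the same word. Run $j$ resets $c$ in the $j$-th copy of the word of the fan, and not in any later copy. During the last $n^2$ copies the runs are therefore node-disjoint. In this part we mark $n$ edges on each run, all in different steps, and we open all other edges of the runs. Every accepting path follows a single run through this part. So a DNF formula can be computed as before.

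For the recurrent patterns we use the following structure. An *$n$-comb* from $u$ to $v$ is a path $\alpha$ from $u$, together with $n$ *exits*. These are edges that leave $\alpha$ in different layers, and from whose heads $v$ can be reached without touching $\alpha$. We let $\alpha$ end at its last exit.

*Recurrent ladders.* The first edges of the rungs make an $n$-ladder into an $n$-comb. Lemma 6.1 thus gives $n$ combs in succession.

*Recurrent fans.* Start in a node $u$ with state $p$. Let $\alpha$ follow $\pi^{2n}$, and for $j=1,\dots,n$ let $P_j$ follow $\pi^{2j-2}\gamma\lambda^{2n-2j+1}$. The path $P_j$ agrees with $\alpha$ during the first $2j-2$ copies. From the end of copy $2j$ on, its last reset of $c$ lies in copy $2j-1$. This is not so for $\alpha$, which resets $c$ in every copy or in none. Hence $P_j$ leaves $\alpha$ for the last time during copy $2j-1$ or $2j$. These last departures are our exits.

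Continue every $P_j$ along one fixed path from $q$ to $p$ that uses every transition of their strongly connected component. This path resets every clock that any $P_j$ has reset since $u$. So all continuations end in the same node $v$, which has state $p$. We have built an $n$-comb of length $O(n)$, and we repeat it $n$ times.

*Combs compute clauses.* Given $n$ combs in succession, mark the $l$-th exit of comb $j$ as $e_{jl}$. Given a CNF formula, let $e_{jl}$ be open when the value of variable $l$ satisfies clause $j$. The edge of $\alpha$ that leaves the same node, if there is one, is open in the opposite case. All other edges of $\alpha$ are open.

Within the layers of a comb, consider the nodes outside $\alpha$, other than $v$, that can reach $v$ without touching $\alpha$. At each of them, open one outgoing edge that begins such a path. Finally, open a path from the source to the first comb, and a path from the last comb to the last layer.

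No node has two open outgoing edges, so the completion is deterministic. A comb is passed exactly when one of its exits is open, so the completion computes the CNF formula. Negating the labels turns CNF formulas into DNF formulas.

In all cases the word length, the bound $M$ and the size of the guards are polynomial in $n$. A learner for the completions can thus be run on the translated examples, and its classifier can be composed with the translation. This yields a learner for DNF formulas. Statistical queries translate one for one, with the same tolerance, so the lower bound of [6] applies. □

## 7 Conclusions and Future Work

We have determined, for every fixed skeleton, whether its guards can be learned in polynomial time or are at least as hard to learn as DNF formulas. For statistical queries the separation is unconditional. The hardness has two sources. Fans and long ladders let an automaton choose among many long sequences of guards, and this difficulty disappears when the target is deterministic. Recurrent patterns let it make many choices over and over again, and this difficulty remains. An expert who avoids these patterns obtains a learnable model, even when fitting guards to it is NP-hard.

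Several questions remain. The degree of our polynomial comes from Ramsey's theorem and from an induction on the width, so a practical learner will need better bounds. The running time is polynomial in the largest constant $M$, and we do not know for which tame skeletons it can be made polynomial in $\log M$. Our classifiers are not TAs, and it would be useful to know when a somewhat larger TA can be returned instead. Finally, an expert may know some of the guards exactly. Our algorithms still apply in that case, but our hardness proofs do not, and the classification of such partial descriptions is open.
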